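# A Short Proof for Bandit Convex Optimization with Unbounded Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Bandit Convex Optimization with Unbounded Memory (BCO-UM), each loss depends on all of the learner's past decisions, and only its value is observed. The main theorem of Cha (2024) asserts that a delayed gradient method has regret $O(T^{3/4}H^{3/2}dD^{4/3}L^{2/3})$. Its proof reduces the problem to a finite-memory theorem of Gradu, Hallman, and Hazan.

We give a short, direct proof of this bound. It applies convexity at the decisions actually played and then integrates by parts. The proof covers all convex Lipschitz losses once the exploration radius is randomized. It also covers the unmodified algorithm for smooth losses, a hypothesis that the finite-memory theorem makes and Cha's statement omits. Some correction is unavoidable: in every dimension, we exhibit a nonsmooth loss on which the unmodified algorithm has linear regret.

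**CCS CONCEPTS:** Theory of computation → Online learning algorithms; Mathematics of computing → Convex optimization.

**KEYWORDS:** Bandit Feedback, Policy Regret, Gradient Estimation

## 1 INTRODUCTION

Many sequential decisions have lasting consequences. A control input, for example, affects every later state of the system. Kumar et al. [9] model this by letting each convex loss depend on the learner's whole history. Cha [5] studies their model under bandit feedback. The main result there, Theorem 3.3, states that the algorithm of Gradu et al. [8] has regret $O(R)$, where

$$R=T^{3/4}H^{3/2}\,d\,D^{4/3}L^{2/3}.$$

Here $T$ is the horizon, $d$ the dimension, $D$ the diameter, $L$ the Lipschitz constant, and $H$ a window length logarithmic in $T$.

In this paper, we prove this bound from first principles. The key step is to freeze the old part of the history by conditioning on it. The observed loss is then exactly a convex function of $H$ independently perturbed decisions. Convexity bounds the regret of the round in terms of the gradient at those decisions, and integration by parts identifies the mean of that gradient with the mean of the algorithm's estimate. What remains is the usual telescoping sum for gradient descent.

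The statement in [5] needs a correction. **Read literally, for spherical perturbations and without smoothness, it is false** (Theorem 3.5). We therefore prove both natural corrections, with one argument. The first keeps the full class of losses and changes only how the perturbation is drawn and weighted. The second keeps the algorithm and restores the smoothness hypothesis of [8]. For the first, a different tuning improves the bound to $10\,T^{3/4}H^{3/4}\sqrt{dDL}$.

### 1.1 Related work

The closest proof is Cha's truncation argument combined with Theorem 3.1 of Gradu et al. [8]. The latter analyzes the estimator for linear losses, passes to general losses by linearization, compares gradients at different iterates, and finally transfers a regret bound from memoryless losses to the true ones. Truncation also leaves a mismatch, since the learner observes the untruncated loss. These steps and the mismatch all disappear in our proof. We retain from [8] the delayed update and the independence that it provides.

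Other routes use different algorithms. Cassel and Koren [4] obtain $\tilde O(T^{3/4})$ regret for nonsmooth losses with finite memory, by combining a randomized update schedule with a separate analysis of a memoryless algorithm under perturbed feedback. The mini-batching of Arora et al. [2] gives $O(T^{4/5})$ from bandit gradient descent. It gives $\tilde O(T^{2/3})$ from $\tilde O(\sqrt T)$ algorithms such as [3], whose analysis is much harder. The second theorem of [5] follows this last route, and we do not treat it here.

Our tools are classical. The telescoping argument is due to Zinkevich [12], the spherical identity to Flaxman et al. [6], and the use of slowly moving iterates against memory to Anava et al. [1]. Estimating gradients by integrating against a density is the Stein, or score-function, method [10, 11]. Ghai et al. [7] use its Gaussian form for losses with memory, through a smoothed counterfactual cost. We use a compactly supported density and need no smoothed surrogate.

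## 2 PRELIMINARIES

The decision set $\mathcal X\subset\mathbb R^d$ is compact and convex. The history space $\mathcal H$ consists of the square-summable sequences in $\mathbb R^d$, with the $\ell^2$ norm. Starting from $h_0=0$, in round $t=1,\dots,T$ the learner plays $y_t$, the history becomes $h_t=Ah_{t-1}+By_t$, and the learner observes and pays $f_t(h_t)$.

**Definition 2.1.** Let $\tilde f_t(x)=f_t\big(\sum_{i=0}^{t-1}A^iBx\big)$ be the loss in round $t$ of always playing $x$. The regret is

$$\mathrm{Regret}=\sum_{t=1}^T f_t(h_t)-\min_{x\in\mathcal X}\sum_{t=1}^T\tilde f_t(x).$$

We work under the following assumptions, where $\delta$ is the algorithm's exploration radius.

1. $Bx=(x,0,\dots)$ and $A(z_0,z_1,\dots)=(0,A_0z_0,A_1z_1,\dots)$, with linear maps satisfying $\|A_i\|\le\rho<1$.
2. Each $f_t:\mathcal H\to\mathbb R$ is convex and $L$-Lipschitz.
3. $\mathcal X$ has diameter at most $D$.
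4. The losses are fixed in advance, and $|f_t|\le1$ on histories generated by decisions within distance $\delta$ of $\mathcal X$.

Assumptions 1–3 are those used in the proof in [5]. Assumption 4 is implicit there, as is the expectation around the regret. Both come with the cited theorem of [8]. Note that Assumption 4 gives $\mathrm{Regret}\le 2T$.

Let $T\ge3$ and $H=\lceil(\ln T)/(1-\rho)\rceil$, so that $\rho^H\le1/T$ and $\sum_{i\ge0}\rho^{2i}\le H$. Different powers of $A$ place a decision in different coordinates of the history, and hence

$$\Big\|\sum_iA^iBz_i\Big\|^2\le\sum_i\rho^{2i}\|z_i\|^2.\tag{1}$$

## 3 ALGORITHM AND REGRET ANALYSIS

The algorithm draws a perturbation $u$ together with a weight vector $v$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$. We consider two samplers.

- **Sphere sampler:** $u=\theta$ and $v=d\theta$.
- **Ball sampler:** $u=r\theta$ and $v=2\theta/(1-r)$, where $r\sim\mathrm{Beta}(d,3)$ is independent of $\theta$.

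> **Algorithm 1** Delayed bandit gradient descent
>
> 1. **Input:** $x_1\in\mathcal X$, $\delta>0$, and step sizes $\eta_1\ge\dots\ge\eta_T>0$.
> 2. Set $g_t=0$ for all integers $t<H$.
> 3. **for** $t=1,\dots,T$ **do**
> 4. &emsp;Draw a fresh pair $(u_t,v_t)$ and play $y_t=x_t+\delta u_t$.
> 5. &emsp;If $t\ge H$, set $g_t=\delta^{-1}f_t(h_t)\sum_{i=0}^{H-1}v_{t-i}$.
> 6. &emsp;Set $x_{t+1}=\Pi_{\mathcal X}[x_t-\eta_tg_{t-H+1}]$.
> 7. **end for**

Here $\Pi_{\mathcal X}$ is Euclidean projection. With the sphere sampler, this is exactly Algorithm 1 of [5]. As in that paper, a play may leave $\mathcal X$ by up to $\delta$. We explain after the proof how to prevent this.

### 3.1 Regret Analysis

We begin by isolating the dependence of the loss on the last $H$ decisions.

**Definition 3.1.** For $t\ge H$, the *frozen loss* is

$$\Phi_t(z_0,\dots,z_{H-1})=f_t\Big(A^Hh_{t-H}+\sum_{i=0}^{H-1}A^iBz_i\Big).$$

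This function is convex, and it is $L$-Lipschitz by (1). It is also $\beta$-smooth (has a $\beta$-Lipschitz gradient) whenever $f_t$ is. At $Y_t=(y_t,\dots,y_{t-H+1})$ it equals the observed loss $f_t(h_t)$.

**Theorem 3.2.** *Run Algorithm 1 with the parameters of [8],*

$$\delta=T^{-1/4}(D/L)^{1/3},\qquad \eta_t=t^{-3/4}H^{-3/2}d^{-1}(D/L)^{2/3}.$$

*(a) With the ball sampler, $\mathbb E[\mathrm{Regret}]=O(R)$.*

*(b) With the sphere sampler and $\beta$-smooth losses, $\mathbb E[\mathrm{Regret}]\le O(R)+(\beta/L)R$.*

*The implied constant is at most $84$ under the normalization $D\ge1$, $D^2L\ge1$. Otherwise it depends only on $D$ and $L$.*

*Proof.* Put $G=4d\sqrt H/\delta$ and $S=\sum_{t=1}^T\eta_t$. Let $b=0$ in case (a) and $b=\beta\delta H$ in case (b). Fix $x\in\mathcal X$. For arbitrary $\delta$ and nonincreasing step sizes, we will prove two inequalities:

$$\sum_{t=H}^T\mathbb E\langle g_t,x_t-x\rangle\le\frac{D^2}{2\eta_T}+HG^2S,\tag{2}$$

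and, for $H\le t\le T$,

$$\mathbb Ef_t(h_t)-\tilde f_t(x)\le\mathbb E\langle g_t,x_t-x\rangle+bD+L\sqrt H\Big(2\delta+H\eta_{t-H+1}G+\frac DT\Big).\tag{3}$$

By (1), each round $t<H$ has regret at most $L\sqrt H(D+\delta)$. Summing over all rounds therefore gives

$$\mathbb E[\mathrm{Regret}]\le\frac{D^2}{2\eta_T}+HG^2S+LH^{3/2}GS+2L\sqrt H\,\delta T+LDH^{3/2}+bDT.\tag{4}$$

For the stated parameters, $\sum_{t\le T} t^{-3/4}\le4T^{1/4}$ bounds the first four terms by

$$R/2,\qquad 64d\sqrt H\,T^{3/4},\qquad 16D^{1/3}L^{2/3}\sqrt{HT},\qquad 2D^{1/3}L^{2/3}\sqrt H\,T^{3/4}.$$

Thus the first five terms of (4) are $O(R)$. The last is zero in case (a) and at most $(\beta/L)R$ in case (b). For the explicit constant, we may assume $R<T$, since $\mathrm{Regret}\le2T$. The normalization then gives $LD\le D^2L\le T^{1/8}(D^2L)^{2/3}$, so the five terms total at most $(\frac12+64+16+2+1)R$. It remains to prove (2) and (3).

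**Proof of (2).** The vectors $v_t$ are independent, with mean zero and $\mathbb E\|v_t\|^2\le16d^2$ (Lemma 3.3 below). Hence $\mathbb E\|g_t\|^2\le G^2$. For the analysis, continue the update in line 6 for $H-1$ more steps with step size $\eta_T$. Projection is nonexpansive, so the triangle inequality in $L^2$ gives

$$\big(\mathbb E\|x_k-x_t\|^2\big)^{1/2}\le(H-1)\,\eta_{t-H+1}G\qquad(H\le t\le T,\ |k-t|<H).\tag{5}$$

The estimate $g_t$ is used in step $k=t+H-1$. Expanding $\|x_{k+1}-x\|^2\le\|x_k-\eta_kg_t-x\|^2$ yields

$$\langle g_t,x_t-x\rangle\le\frac{\|x_k-x\|^2-\|x_{k+1}-x\|^2}{2\eta_k}+\frac{\eta_k}2\|g_t\|^2+\langle g_t,x_t-x_k\rangle.$$

Sum over $t$ and take expectations. Because the step sizes are nonincreasing, the first terms total at most $D^2/(2\eta_T)$. The second terms total at most $G^2S/2$. By Cauchy–Schwarz and (5), the third terms total at most $(H-1)G^2S$. This proves (2).

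**Proof of (3).** Let $\mathbb E_t$ denote expectation conditional on the draws of rounds $1,\dots,t-H$. Because of the delay in line 6, these draws determine $x_1,\dots,x_t$ as well as $\Phi_t$. The $H$ perturbations in $Y_t$ are independent of them and of one another.

The gradient $\nabla\Phi_t(Y_t)$ exists almost surely. In case (a), this is because $Y_t$ has a conditional density and a convex function is differentiable almost everywhere. Write $\bar x=(x,\dots,x)$, and let $\nabla_i$ be the gradient in $z_i$. Convexity and $\|\nabla\Phi_t\|\le L$ give

$$f_t(h_t)-\Phi_t(\bar x)\le\langle\nabla\Phi_t(Y_t),Y_t-\bar x\rangle\le\Big\langle\sum_{i=0}^{H-1}\nabla_i\Phi_t(Y_t),\,x_t-x\Big\rangle+L\|Y_t-\bar x_t\|.\tag{6}$$

Now apply Lemma 3.3 to $u_{t-i}$, holding the other perturbations fixed. In case (a), it gives

$$\mathbb E_t\big[\nabla_i\Phi_t(Y_t)\big]=\delta^{-1}\,\mathbb E_t\big[f_t(h_t)\,v_{t-i}\big].$$

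In case (b), the lemma evaluates the gradient at a point within distance $\delta$ of $Y_t$, so the same identity holds with an error of norm at most $\beta\delta$. Summing over $i$, the last inner product in (6) has expectation at most $\mathbb E\langle g_t,x_t-x\rangle+bD$.

Finally, (5) and (1) give, respectively,

$$\mathbb E\|Y_t-\bar x_t\|\le\sqrt H\,(\delta+H\eta_{t-H+1}G),$$

$$\Phi_t(\bar x)-\tilde f_t(x)\le L\Big\|\sum_{i=H}^{t-1}A^iB(y_{t-i}-x)\Big\|\le\frac{L\sqrt H\,(D+\delta)}T.$$

Combining these bounds with (6) proves (3). □

The only fact left to check is the following calculus lemma.

**Lemma 3.3.** *Both samplers satisfy $\mathbb Ev=0$ and $\mathbb E\|v\|^2\le16d^2$. For every Lipschitz $\varphi:\mathbb R^d\to\mathbb R$,*

$$\mathbb E[\varphi(u)v]=\begin{cases}\mathbb E[\nabla\varphi(u)]&\text{for the ball sampler,}\\ \mathbb E[(\nabla\varphi)(su)]&\text{for the sphere sampler,}\end{cases}$$

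*where $s\sim\mathrm{Beta}(d,1)$ is independent of $u$.*

*Proof.* Symmetry gives $\mathbb Ev=0$. For the ball sampler, $u$ has density $p(u)\propto(1-\|u\|)_+^2$, and $pv=-\nabla p$ almost everywhere. Since $p$ is Lipschitz with compact support, integration by parts gives $-\int\varphi\nabla p=\int p\nabla\varphi$. Moreover,

$$\mathbb E\|v\|^2=\frac{4\int_0^1r^{d-1}\,dr}{\int_0^1r^{d-1}(1-r)^2\,dr}=2(d+1)(d+2)\le12d^2.$$

For the sphere sampler, $\|v\|=d$ and $su$ is uniform in the unit ball. The identity is then the divergence theorem, as the ball's ratio of surface area to volume is $d$. □

This completes the proof of the main theorem. To keep every play inside $\mathcal X$, suppose as in [8] that $\mathcal X$ contains the unit ball and that $\delta<1$. Run the algorithm on $(1-\delta)\mathcal X$. By (1), replacing the comparator $x$ with $(1-\delta)x$ costs at most $L\sqrt H\,\delta DT\le R$.

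Inequality (4) also gives a sharper bound, with no normalization of $D$ or $L$.

**Corollary 3.4.** *With the ball sampler, $\delta=T^{-1/4}H^{1/4}\sqrt{dD/L}$, and $\eta_t=D\delta/(4dH\sqrt T)$,*

$$\mathbb E[\mathrm{Regret}]\le10\,T^{3/4}H^{3/4}\sqrt{dDL}.$$

*Proof.* Call the right side $10Q$. We may assume $Q<T$. The first, second, and fourth terms of (4) equal $2Q$, $4Q$, and $2Q$. The third and fifth are $LDH\sqrt T$ and $LDH^{3/2}$, and each is at most $Q^2/T\le Q$. □

### 3.2 The Sphere Without Smoothness

We now show that the original statement has to be corrected. Nothing above depends on this subsection. In dimension one, the counterexample is the loss

$$\tfrac14\big(\max\{y_t,y_{t-1},y_{t-2}\}-\tfrac78y_t\big).$$

Along constant decisions its slope is $1/32$, but the sphere sampler estimates that slope as $-1/32$. The algorithm therefore moves toward the worst decision.

**Theorem 3.5.** *Fix $d\ge1$, let $\mathcal X$ be the unit ball, and let $A_i=I/2$. There is a convex, $2$-Lipschitz function $f$, satisfying Assumption 4 for all $\delta\le1$, with the following property. If $f_t=f$ for all $t$, then Algorithm 1 with the sphere sampler has expected regret $\Omega(T)$ whenever $\delta=T^{-1/4+o(1)}$ and $\eta_t=c_Tt^{-3/4}$ with $c_T=T^{o(1)}$.*

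*Proof.* A prime denotes the first coordinate of a vector. Let $w_0,w_1,w_2$ be independent copies of $\theta'$, with distribution function $F$, and set

$$a=d\,\mathbb E\big[\max\{w_0,w_1,w_2\}\,(w_0+w_1+w_2)\big].$$

By Lemma 3.3 and symmetry,

$$a=3\Pr\big(sw_0>\max\{w_1,w_2\}\big)=3\,\mathbb E\big[F(sw_0)^2\big]=\tfrac34+3\,\mathbb E\big[(F(sw_0)-\tfrac12)^2\big].$$

For $d=1$, the last expectation is zero. For $d\ge2$, the function $F$ is continuous and strictly increasing on $[-1,1]$, with $F(0)=\frac12$. The last expectation is then strictly less than $\mathbb E[(F(w_0)-\frac12)^2]=\frac1{12}$. In both cases, $\frac34\le a<1$.

Put $\lambda=(1+a)/2$ and $\gamma=(1-a)/8>0$, and define

$$f(z_0,z_1,\dots)=\tfrac14\big(\max\{z_0',2z_1',4z_2'\}-\lambda z_0'\big).$$

This function is convex and $2$-Lipschitz. With $y_0=y_{-1}=0$, we have

$$f(h_t)=\tfrac14\big(\max\{y_t',y_{t-1}',y_{t-2}'\}-\lambda y_t'\big)\ge\gamma y_t'.\tag{7}$$

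In particular, $|f(h_t)|\le1$ when all decisions have norm at most $2$, and $\tilde f_t(x)=\gamma x'$ for $t\ge3$.

Let $t\ge H$, noting that $H\ge3$, and put $\Delta_t=\max_{0\le i\le2}\|x_{t-i}-x_t\|$. Then $\mathbb E\Delta_t\le2\eta_{t-2}G$, and

$$f(h_t)=\gamma x_t'+\tfrac\delta4\big(\max\{u_t',u_{t-1}',u_{t-2}'\}-\lambda u_t'\big)+\xi_t,\qquad|\xi_t|\le\Delta_t.$$

Multiply by $(d/\delta)\sum_{i=0}^{H-1}u_{t-i}$ and apply $\mathbb E_t$, under which $x_t$ and $\Delta_t$ are fixed. The first term contributes zero. The second contributes $\frac14(a-\lambda)e_1=-\gamma e_1$, since its other coordinates vanish by reflection symmetry. Therefore

$$\|\mathbb E_tg_t+\gamma e_1\|\le G\Delta_t.$$

The proof of (2) did not use smoothness. Applying (2) with $x=e_1$ and $D=2$ gives

$$\gamma\sum_{t=H}^T\mathbb E[1-x_t']\le\frac2{\eta_T}+(H+4)G^2S=T^{3/4+o(1)}.$$

Since $\mathbb Ey_t=\mathbb Ex_t$, inequality (7) shows that the learner's expected total loss is at least $\gamma T-o(T)$. The constant decision $-e_1$ has total loss $-\gamma T+O(1)$. Hence $\mathbb E[\mathrm{Regret}]\ge2\gamma T-o(T)$. □

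## 4 CONCLUSION

The $T^{3/4}$ bound for BCO-UM follows from one convexity inequality, one integration by parts, and the telescoping sum for gradient descent. The argument also locates the role of smoothness. Spherical perturbations evaluate the $H$ partial gradients at $H$ different points, and smoothness is needed only to reconcile them. The ball sampler evaluates them all at the point played.

### 4.1 Future Work

Mini-batching improves the exponent to $2/3$, but relies on a much deeper memoryless algorithm. It would be interesting to know whether any exponent below $3/4$ for nonsmooth losses, with polynomial dependence on $d$, admits a proof as elementary as this one.
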